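\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bv}{\mathbf{v}}
\title{Optimal detection of overlapping abnormal segments\\ in multiple time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the detection of abnormal segments, each carried by a possibly tiny subset of $d$ time series, when the segments can overlap in any way. Existing sharp results need the segments to be disjoint. We show that not knowing the other segments has no first-order cost. A single procedure reports no false segments, and finds the exact ends of every segment above the detection boundary of an oracle. The oracle is told the positions, frequencies and shift distributions of all other segments, and the possibly non-Gaussian noise distribution at every position. The bounds are non-asymptotic, and they match when lengths, shifts and reciprocal shifts are sub-polynomial in $d$. The proof rests on an identity: the Stein operators at the two ends of an interval commute unless that interval is abnormal. This gives a test by linear programming, which runs in polynomial time for series of fixed length and in the usual rare and weak regime. For Gaussian data we find the boundary explicitly. It shows that one rare segment can hide another of arbitrarily large strength.
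\end{abstract}

\section{Introduction}

This paper is about finding abnormal segments in many time series when the segments are allowed to overlap. Each segment is an interval on which some of the series, its carriers, are shifted away from their baseline. The carriers may be a vanishing fraction of the $d$ series, and the shift may be too weak to see in any one of them. We ask which segments can be found when neither the other segments nor the noise distribution is known.

The leading application is the discovery of copy number variants (CNVs) by pooling individuals. Overlap is hard to avoid here, as a larger sample contains more distinct rare variants. It already occurs in the data analysed by \citet{BF}. Their table of known variants on chromosome 6 has one starting at 32,562,253 and another at 32,605,094, and the listed lengths put both right ends at 32,679,939. Their Bayesian method, BARD, generates segments from a renewal process, and so cannot represent such a pair. Its theory covers proportions of carriers of larger order than $d^{-1/2}$.

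For rarer segments, \citet{JCL} showed that the PASS method attains the sparse mixture boundary of \citet{Ing} and \citet{DJ} when segments are well separated. \citet{CW} extended the boundary to disjoint segments of all lengths. \citet{FEF} prove consistency for many segments, under a condition on the gaps between them. The changepoint guarantees of \citet{PCV} do apply to overlapping segments, but they weaken with the distance to the nearest change in any series, and do not say which start belongs with which end. The algorithm of \citet{ZSJL} can output nested segments, without an optimality theory for doing so. Unknown position-specific noise has been handled using ranks \citep{AHV,SCA}, for the null hypothesis that no segment at all is present. We know of no sharp result even for two overlapping segments in known Gaussian noise.

The difficulty is that the hypothesis that a given interval is not an abnormal segment is now composite and infinite-dimensional. An excess of large values on the interval could come from a slightly longer segment, from two shorter ones carried together, or from outliers. Many of these explanations will themselves be too weak to detect.

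Our main result, Theorem \ref{thm:main}, is that these unknowns cost almost nothing. To each segment we attach a number, its visibility. If the visibility tends to zero then an oracle who knows everything else cannot detect the segment. If it exceeds a polynomial in the maximum length, the maximum and reciprocal minimum shift, and a logarithm of the size of the data, then our procedure finds the segment exactly. There is no condition on spacing and no lower bound on the strength of the other segments.

Several ingredients are borrowed. The identity \eqref{eq:stein} is Stein's identity for infinitely divisible laws \citep[see][]{AH}. Identifying independent flows from covariances goes back to network tomography \citep{Var}. Multiplying two residuals so that nuisance errors cancel is the idea behind doubly robust tests such as that of \citet{SP}. Our new step is to compose two Stein operators and use their commutator. This lets the test concentrate on the few series that look like carriers while remaining valid whatever the other segments are.

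Section \ref{sec:model} sets out the model and Section \ref{sec:inf} the procedure. Section \ref{sec:opt} proves optimality, and treats computation, the carrier model of BARD and Bayesian inference. Section \ref{sec:res} calculates the boundary for Gaussian data, and Section \ref{sec:disc} discusses what remains open.

\section{The Model}\label{sec:model}

We observe $d\ge2$ series of length $n$. They are independent copies $Y^{(1)},\dots,Y^{(d)}$ of a random vector $Y\in\mathbb R^n$, which we define through a hidden state.

\subsection{Hidden state model}

A segment is a set $J=(s,t]=\{s+1,\dots,t\}$ with $0\le s<t\le n$ and length $|J|\le L$, where $2\le L\le n$. We call $s$ and $t$ its ends. A \emph{jump} is a pair $x=(J,\mu)$ with $0<|\mu|\le b$, and we identify it with the vector $\mu\one_J$. The hidden state $\omega$ of a series is a Poisson process of jumps with a finite intensity measure $\nu$.

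The \emph{rate} $\nu_J$ is the mass that $\nu$ gives to jumps on $J$. Let $N_J$ be the number of such jumps in $\omega$, and let $B_J=\one\{N_J\ge1\}$ indicate that the series carries $J$. A segment $I$ with $|I|\ge2$ is \emph{abnormal} if $\nu_I>0$, and then $a_I$ denotes the essential infimum of $|\mu|$ over its jumps. Jumps of length one are outliers, and we regard them as part of the noise.

Different segments are carried independently. Some assumption of this kind is needed, as two adjacent segments that were always carried together with equal shifts would be the same as their union.

\subsection{Likelihood model}

With independent standard Gaussian variables $\varepsilon_u$, a series is
\begin{equation}\label{eq:model}
Y=m+\sum_{x\in\omega}x+(\sigma_1\varepsilon_1,\dots,\sigma_n\varepsilon_n).
\end{equation}
We assume throughout that, for every position $u$,
\begin{equation}\label{eq:A}
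|m_u|\le b,\qquad 1\le\sigma_u\le b,\qquad \nu_{\{u\}}\le1,\qquad \sum_{J\ni u,\ |J|\ge2}\nu_J\le\tfrac13 .
\end{equation}
The last condition says that most series are normal at any one position. It does not limit how many segments cover that position. Only $L$ and $b$ are known, while $m$, $\sigma$ and $\nu$ are not.

\subsection{CNV example}\label{sec:cnv}

\citet{BF} take standard Gaussian noise and disjoint segments, each with a single shift $\mu$. A series carries at most one copy of a segment. We obtain this by conditioning $\omega$ on $N_J\le1$, which makes $B_J$ Bernoulli with mean $\nu_J/(1+\nu_J)$. We then call $J$ a \emph{single-copy} segment. We work with the Poisson model first, and allow single-copy segments in Theorem \ref{thm:single}.

\subsection{Visibility}

An oracle who knows the model can calculate $\pi_I(Y)=\Pr(B_I=1\mid Y)$. The \emph{visibility} of $I$ is
\[
V_I=d\,\E[\pi_I(Y)^2]=d\,\E[B_I\pi_I(Y)] .
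\]
This is the expected number of carriers, each weighted by the probability with which the oracle recognises it. Note that
\begin{equation}\label{eq:var}
V_I=d\max_{0\le g\le1}\E[2B_Ig(Y)-g(Y)^2].
\end{equation}
So changing the law of $(B_I,Y)$ by $\delta$ in total variation changes $V_I$ by at most $2d\delta$.

\section{Inference}\label{sec:inf}

We test each segment $I=(s,t]$ of length at least two separately. We write $\Eh$ for an average over the $d$ series.

\subsection{An identity at each end}

For $u=0,\dots,n$ let $D_uy=y_{u+1}-y_u$. Coordinates, variances and partial derivatives with index $0$ or $n+1$ are taken to be zero. A jump $x=(I,\mu)$ has $D_sx=\mu$, $D_tx=-\mu$, and $D_ux=0$ for all other $u$. Thus the only terms of \eqref{eq:model} that enter both $D_sY$ and $D_tY$ are the jumps on $I$, and
\begin{equation}\label{eq:cov}
-\mathrm{Cov}(D_sY,D_tY)=\mathrm{Var}\Big(\sum_{(I,\mu)\in\omega}\mu\Big).
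\end{equation}
This can find segments whose rate is well above $d^{-1/2}$. For rarer ones we must give more weight to series that resemble carriers, but weighting makes $D_sY$ and $D_tY$ dependent even when $\nu_I=0$.

To correct for this we use Gaussian integration by parts and the Mecke equation,
$\E\sum_{x\in\omega}f(x,\omega)=\int\E f(x,\omega+\delta_x)\,\nu(\mathrm dx)$
\citep[Theorem 4.1]{LP}. If $h$ is continuously differentiable, and $h$ and its gradient grow at most linearly, they give
\begin{equation}\label{eq:stein}
\E[(D_uY)h(Y)]=\E\Big[(D_um)h(Y)-\sigma_u^2\partial_uh(Y)+\sigma_{u+1}^2\partial_{u+1}h(Y)+\int(D_ux)h(Y+x)\,\nu(\mathrm dx)\Big].
\end{equation}
The integral involves only jumps with an end at $u$. By \eqref{eq:A} their total rate is less than 3.

\subsection{Candidate operators}

For $\kappa\ge1$, call $g:\mathbb R^n\to[0,1]$ \emph{$\kappa$-regular} if it is twice continuously differentiable, with $|\partial_ug|\le\kappa g$ and $|\partial_u\partial_vg|\le\kappa^2g$ for all $u,v$. Its translates $g_x=g(\cdot+x)$ are then also $\kappa$-regular. The input to the procedure is, for each $I$, a dictionary $\mathcal G_I$ of at most $G$ such functions, chosen without looking at the data.

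Let $\mathcal X_u$ be the finite set of jumps with an end at $u$ whose shift is a multiple of $\gamma=b/\lceil d\kappa Lb\rceil$. A \emph{candidate} at $u$ is $\theta=(c_0,c_1,c_2,\rho)$, where $|c_0|\le2b$, $|c_1|,|c_2|\le b^2$, and $\rho$ gives non-negative weights with sum at most 3 to $\mathcal X_u$. It defines the operators
\[
A_u^\theta h=c_0h+c_1\partial_uh+c_2\partial_{u+1}h+\sum_{x\in\mathcal X_u}\rho(x)(D_ux)\,h(\cdot+x),\qquad S_u^\theta=D_u-A_u^\theta ,
\]
where $D_u$ acts on functions as multiplication by $D_uy$. The \emph{true candidate} $\theta_u$ is read off from \eqref{eq:stein}, after rounding each shift away from zero to a multiple of $\gamma$.

\begin{lemma}[Commutator]\label{lem:comm}
Let $\theta$ be a candidate at $s$ with weights $\rho$, and let $\eta$ be a candidate at $t$ that gives no weight to jumps on $I$. Then for regular $g$,
\[
S_s^\theta S_t^\eta g-S_t^\eta S_s^\theta g=\sum_\mu\rho(I,\mu)\,\mu^2\,g(\cdot+\mu\one_I).
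\]
\end{lemma}
\begin{proof}
The operators $A_s^\theta$ and $A_t^\eta$ are combinations of translations and derivatives, so they commute. So do $D_s$ and $D_t$. The left-hand side is therefore
\[
(A_t^\eta D_s-D_sA_t^\eta)g-(A_s^\theta D_t-D_tA_s^\theta)g .
\]
The derivatives contribute nothing, as $\{s,s+1\}$ and $\{t,t+1\}$ are disjoint. In either bracket a jump $x$ contributes its weight times $(D_sx)(D_tx)g_x$. The product $(D_sx)(D_tx)$ is $-\mu^2$ if $x=(I,\mu)$ and is zero otherwise.
\end{proof}

The right-hand side is non-negative and does not depend on $\eta$. So no explanation of the end $t$ that omits $I$, however it is chosen, can remove the contribution of $I$.

\subsection{Estimating the segments}\label{sec:proc}

Fix an error probability $\alpha\in(0,1)$. With $C_0$ a sufficiently large absolute constant, put
\[
\Lambda=C_0\log(ndb\kappa G/\alpha),\quad M=b^2\kappa+b\Lambda,\quad \hat v(g)=\Eh g^2+\frac\Lambda d,\quad \tau(g)=M^2\Lambda^3\sqrt{\hat v(g)/d}.
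\]
Let $\Theta_u(g)$ be the set of candidates at $u$ for which
\begin{equation}\label{eq:adm}
\sum_x\rho(x)\hat v(g_x)\le\Lambda^2\hat v(g).
\end{equation}
This stops a candidate from moving $g$ onto a much more populated region, where sampling error would swamp the signal. Let $\Theta_t^0(g)$ consist of those members of $\Theta_t(g)$ that give no weight to jumps on $I$. Our statistic is
\[
T_I(g)=\max_{\theta\in\Theta_s(g)}\ \min_{\eta\in\Theta_t^0(g)}\ -\Eh\big[S_t^\eta S_s^\theta g\big].
\]
We report $I$ if $T_I(g)>\tau(g)$ for some $g\in\mathcal G_I$.

The objective is affine in each of $\theta$ and $\eta$, and both range over non-empty polytopes. By duality, $T_I(g)$ is the value of a linear programme whose size is polynomial in $d$, $L$, $b$ and $\kappa$. There are at most $nLG$ of these programmes.

\section{Asymptotic Optimality}\label{sec:opt}

We first show that the procedure can do nearly as well with any weight function in its dictionary as the oracle can. We then choose the dictionary. Throughout, $C$ is an absolute constant that may change from line to line. The supporting lemmas are in the appendices.

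The squared signal-to-noise ratio of a weight function is measured by
\[
\psi_I(g)=\frac{d\,(\E[B_Ig(Y)])^2}{\E[g(Y)^2]+1/d}.
\]

\begin{theorem}\label{thm:dict}
With probability at least $1-\alpha$, every reported segment is abnormal, and every abnormal $I$ with $a_I^4\max_{g\in\mathcal G_I}\psi_I(g)\ge M^4\Lambda^8$ is reported.
\end{theorem}
\begin{proof}
We work on the event of Lemma \ref{lem:good}. If $\nu_I=0$ then $\theta_t\in\Theta_t^0(g)$ by part (b) of that lemma. Taking $\eta=\theta_t$ and using part (c) gives $T_I(g)\le\tau(g)$.

Now let $I$ be abnormal, and take $\theta=\theta_s$, with weights $\rho$. Put $\phi=\sum_\mu\rho(I,\mu)g(\cdot+\mu\one_I)$. By Lemma \ref{lem:comm} and part (c), every $\eta\in\Theta_t^0(g)$ satisfies
\[
-\Eh[S_t^\eta S_s^{\theta_s}g]\ge a_I^2\Eh\phi-\Eh[S_s^{\theta_s}S_t^\eta g]\ge a_I^2\Eh\phi-\tau(g).
\]
By \eqref{eq:round} and the Mecke equation, $\E\phi\ge\frac12\E[N_Ig]\ge\frac12\E[B_Ig]$. Part (a) then gives $\Eh\phi\ge\frac14\E[B_Ig]-2\Lambda/d$. As $2a_I^2\Lambda/d\le\tau(g)$, we obtain
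\[
T_I(g)\ge\tfrac14a_I^2\E[B_Ig]-2\tau(g).
\]
Part (a) also gives $\tau(g)^2\le3M^4\Lambda^7(\E g^2+1/d)/d$. Hence $T_I(g)>\tau(g)$ whenever $a_I^4\psi_I(g)>432M^4\Lambda^7$, and we may assume $\Lambda>432$.
\end{proof}

We can now give the main result. Write $H=Lb\log(nd/\alpha)$, and let $P$ and $P^{-I}$ be the laws of the data under the model and under the same model with the jumps on $I$ removed.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:model} and \eqref{eq:A}.
\begin{itemize}
\item[(i)] Any procedure, even one that is told both $P$ and $P^{-I}$, satisfies
\[
P(I\text{ is reported})-P^{-I}(I\text{ is reported})\le\tfrac12\big(e^{9V_I/4}-1\big)^{1/2}.
\]
\item[(ii)] There are dictionaries, depending only on $n$, $d$, $L$ and $b$, for which the following holds with probability at least $1-\alpha$. Every reported segment is abnormal, and every abnormal $I$ with
\[
a_I^4V_I\ge H^C
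\]
is reported.
\end{itemize}
\end{theorem}
\begin{proof}
Removing the jumps on $I$ is the same as conditioning on $B_I=0$. So for one series the likelihood ratio of $P^{-I}$ to $P$ is $(1-\pi_I)/(1-\E\pi_I)$. Since $\E\pi_I\le1/3$, its variance is at most $9V_I/(4d)$. The chi-squared divergence for $d$ series is thus at most $e^{9V_I/4}-1$, which gives (i).

For (ii), use the dictionaries of Lemma \ref{lem:univ}. They have $\kappa\le H^C$ and $\log G\le H^C$, so $M^4\Lambda^8\le H^C$. They contain a function with $\psi_I(g)\ge V_I/C$ as soon as $V_I\ge C$. As $a_I\le H$ and $H\ge2$, the result follows from Theorem \ref{thm:dict}.
\end{proof}

Suppose that $L$, $b$, $1/a_I$ and $\log n$ are $d^{o(1)}$, and take $\alpha=1/d$. Then $I$ cannot be detected if $V_I\to0$, and it is found exactly if $V_I\ge d^\xi$ for some $\xi>0$. If all abnormal segments are of the second kind, the whole collection is recovered.

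The dictionaries just used are very large. Small ones suffice both in the asymptotic setting of \citet{BF}, where $n$ is fixed, and in the rare and weak setting of \citet{JCL}. Overlap remains unrestricted in both.

\begin{theorem}\label{thm:poly}
Let $d\to\infty$, with $\alpha=1/d$ and with $L$, $b$ and $\log n$ equal to $d^{o(1)}$. Suppose that either
\begin{itemize}
\item[(i)] $n$ is fixed; or
\item[(ii)] $m_u=0$ and $\sigma_u=1$ for all $u$, and for some unknown constants $\beta_0,r_0>0$ all rates are at most $d^{-\beta_0}$ and all jumps have $\mu^2|J|\le r_0\log d$.
\end{itemize}
Then the dictionaries can be chosen so that the procedure consists of $nd^{o(1)}$ linear programmes of size $d^{O(1)}$, and has the following property. For each $\xi>0$, with probability tending to one, every reported segment is abnormal and every $I$ with $a_I^4V_I\ge d^\xi$ is reported.
\end{theorem}
\begin{proof}
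Lemmas \ref{lem:temp} and \ref{lem:cover} give explicit dictionaries with $G$ and $\kappa$ equal to $d^{o(1)}$, so that $M^4\Lambda^8=d^{o(1)}$. If $a_I^4V_I\ge d^\xi$ then $V_I\ge d^{\xi-o(1)}$, and the same lemmas give $\max_g\psi_I(g)\ge d^{-o(1)}V_I$, uniformly in $I$. Now apply Theorem \ref{thm:dict}.
\end{proof}

Next we allow single-copy segments, with visibility calculated under the conditioned model. The same boundary holds, apart from one case that we do not resolve: a rare segment that has exactly the same end as a common one.

\begin{theorem}\label{thm:single}
Let an unknown set of the abnormal segments be single-copy, and suppose all abnormal segments have $a_J\ge a$ for a known $a\in(0,1]$. Then Theorem \ref{thm:main}(i) still holds. Furthermore there is a procedure that, with probability at least $1-\alpha$, reports only abnormal segments and reports every $I$ for which either
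\begin{itemize}
\item[(i)] $\nu_I\ge(H/a)^Cd^{-1/2}$; or
\item[(ii)] $V_I\ge(H/a)^C$, and no other abnormal segment of rate above $d^{-1/2}$ shares an end with $I$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof of the lower bound is unchanged. The procedure has two stages.

The right-hand side of \eqref{eq:cov} lies between $a^2\nu_I/2$ and $b^2\nu_I$ for both types of segment. Let $\Lambda_1=C_0\log(nd/\alpha)$ and $\tau_1=b^2\Lambda_1^3/\sqrt d$. The exponential bound in Lemma \ref{lem:mom} still holds, as conditioning makes the counts stochastically smaller. Truncating each $D_uY$ at $b\Lambda_1$ and applying Hoeffding's inequality, we see that with probability at least $1-\alpha/2$ all the empirical versions of \eqref{eq:cov} have error at most $\tau_1$. The first stage reports the segments for which the empirical version exceeds $2\tau_1$. On this event, reported segments have rate above $d^{-1/2}$, and all others of length at least two have rate at most $K/\sqrt d$, where $K=6b^2\Lambda_1^3/a^2$. This proves (i).

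The second stage considers each $I$ that shares no end with a segment already reported. It applies the test of Theorem \ref{thm:main} with error probability $\alpha'=\alpha e^{-2LK^2}/(2n^2)$. On the event above, these $I$ belong to a non-random class, namely those for which every abnormal segment with an end at $s$ or $t$ has rate at most $K/\sqrt d$.

Fix $I$ in this class. Let $P^*$ be the model in which those segments, of which there are at most $4L$, are Poisson. The conclusions of Theorem \ref{thm:main}(ii) about $I$ hold under $P^*$. This is because Theorem \ref{thm:dict} and Appendix \ref{app:A} use the Poisson law only for jumps with an end at $s$ or $t$, and Appendix \ref{app:B} allows single-copy segments. The true law of one series is $P^*$ conditioned on an event of probability at least
\[
\prod_J(1+\nu_J)e^{-\nu_J}\ge\exp\Big(-\tfrac12\sum_J\nu_J^2\Big)\ge e^{-2LK^2/d},
\]
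where $J$ runs over those segments. So the probability of any event for the whole sample is at most $e^{2LK^2}$ times its probability under $P^*$. Also, by \eqref{eq:var}, the two visibilities differ by at most $4LK^2$. As $K$ and $\log(1/\alpha')$ are at most $(H/a)^C$, a union bound over the class gives (ii) and excludes false reports.
\end{proof}

Finally, the testing argument of \citet{Sch} carries the result over to Bayesian inference. The following is a counterpart of Theorem 4.2 of \citet{BF} that allows overlap and holds down to the boundary.

\begin{corollary}
Let $\Pi$ be a prior on Poisson models that satisfy \eqref{eq:A}. Suppose it gives mass at least $e^{-\lambda}$ to those under which the law of $Y$ is within $d^{-2}$ of the truth in total variation. If $a_I^4V_I\ge\{Lb(\lambda+\log(nd))\}^C$, then the posterior probability that $\nu_I=0$ has expectation at most $3/d$.
\end{corollary}
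\begin{proof}
Let $R$ be the event that the procedure of Theorem \ref{thm:main}, with $\alpha=e^{-\lambda}/d$, reports $I$. Let $Q$ be the marginal law of the data, and $Q_0$ the marginal law when $\Pi$ is conditioned on the stated neighbourhood. Since $Q_0\le e^\lambda Q$,
\[
\E_{Q_0}[\Pi(\nu_I=0\mid\text{data})\one_R]\le e^\lambda\int_{\{\nu_I=0\}}P'(R)\,\Pi(\mathrm dP')\le1/d .
\]
Now $Q_0$ is within $1/d$ of $P$ in total variation, and $P(R^c)\le1/d$.
\end{proof}

For fixed $n$ and one shift per segment there are finitely many parameters. Any prior that dominates a fixed multiple of the uniform distribution on them has $\lambda=O(\log(db))$.

\section{Results}\label{sec:res}

We now work out what the theory says for standard Gaussian noise and a single shift per segment.

\subsection{The detection boundary}

Take a fixed number $K$ of distinct abnormal segments $I_j$, with rates $d^{-\beta_j}$ for $\beta_j>0$, and shifts $\mu_j$. Suppose that
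\[
\frac{\mu_i\mu_j|I_i\cap I_j|}{2\log d}\to\langle\bv_i,\bv_j\rangle
\]
for non-zero vectors $\bv_1,\dots,\bv_K\in\mathbb R^K$, and that $L$, $b$ and $\log n$ are $d^{o(1)}$. Define
\begin{align*}
\Phi(z)&=\max_{N\in\{0,1,2,\dots\}^K}\Big\{-\sum_i\beta_iN_i-\Big|z-\sum_iN_i\bv_i\Big|^2\Big\},\\
\Gamma_j&=1-2\beta_j+\sup_{z\in\mathbb R^K}\{2\Phi(z-\bv_j)-\Phi(z)\}.
\end{align*}

\begin{theorem}
We have $V_{I_j}=d^{\Gamma_j+o(1)}$. Hence $I_j$ is found exactly, in polynomial time and with probability tending to one, if $\Gamma_j>0$. No procedure can detect it if $\Gamma_j<0$.
\end{theorem}
\begin{proof}
The projection of $Y$ onto the span of the $\one_{I_i}$ is sufficient for the counts $N$. Pad it with independent noise to dimension $K$ and divide by $\sqrt{2\log d}$. In suitable orthonormal coordinates, its density given $N$ is $d^{-|z-\sum N_i\bv_i|^2+o(1)}$, locally uniformly in $z$.

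Choose $N_0$ with $N_0\min_i\beta_i>2\beta_j$, and condition on $\sum_iN_i\le N_0$. The excluded event has probability $o(d^{-2\beta_j})$, whereas $\E\pi_{I_j}^2\ge(\E\pi_{I_j})^2\sim d^{-2\beta_j}$. By \eqref{eq:var} the visibility changes by a factor $1+o(1)$.

Let $\Phi_j(z)=\Phi(z-\bv_j)-\beta_j$, which is the maximum defining $\Phi(z)$ restricted to $N_j\ge1$. Let $\Phi^\circ$ and $\Phi_j^\circ$ be the maxima further restricted to $\sum_iN_i\le N_0$. The conditioned density $f$, and its part $f_j$ from $N_j\ge1$, are finite sums. So $f=d^{\Phi^\circ+o(1)}$ and $f_j=d^{\Phi_j^\circ+o(1)}$ locally uniformly. Outside a large ball, $f_j^2/f\le f$ has integral $o(d^{-2\beta_j})$. Laplace's method gives
\[
\int f_j^2/f=d^{\sup(2\Phi_j^\circ-\Phi^\circ)+o(1)}.
\]
It remains to remove the restriction. With or without it the supremum is at least $-2\beta_j$, as $z=\bv_j$ shows. At any $z$ where either function reaches this value, we have $\Phi\ge\Phi_j\ge-2\beta_j$. The maximisers there have $\sum_i\beta_iN_i\le2\beta_j$, and so satisfy the restriction. The two suprema therefore agree.

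The last two claims follow from Theorems \ref{thm:poly}(ii) and \ref{thm:main}(i), since $|\mu_j|=d^{o(1)}$.
\end{proof}

For one segment with $1/2<\beta<1$ and $r=|\bv|^2$, counts of two or more do not affect the sign of $\Gamma$. Without them $\Gamma$ equals $1-2\beta+2r$ for $r\le\beta/3$, then $1-(\beta+r)^2/(4r)$ for $\beta/3\le r\le\beta$, and $1-\beta$ for $r\ge\beta$. This recovers the known boundary, which is $r=\beta-1/2$ for $\beta\le3/4$ and $r=(1-\sqrt{1-\beta})^2$ above that. Calculations of this type for simple hypotheses are familiar \citep{CaiWu}. The point here is that the boundary is attained when the other segments are unknown.

\subsection{Masking}

Take two segments with $\beta_2<\beta_1$. Let $N$ attain $\Phi(z-\bv_1)$, and bound $\Phi(z)$ below by adding one to $N_2$. Using $|z'+\bv_1-\bv_2|^2\le2|z'|^2+2|\bv_1-\bv_2|^2$, we get
\begin{equation}\label{eq:mask}
\Gamma_1\le1-2\beta_1+\beta_2+2|\bv_1-\bv_2|^2 .
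\end{equation}
For example, if $\beta_1=0.9$, $\beta_2=0.6$ and $|\bv_1-\bv_2|^2<0.1$, then $I_1$ is undetectable however large $|\bv_1|$ is. Its carriers may be plainly abnormal, but they are accounted for by $I_2$. So overlap does move the boundary, although not knowing the overlapping segment moves it no further.

If $\bv_1=\bv_2$ and $|\bv_1|^2\ge\beta_2$, then taking $z=\bv_1$ shows that \eqref{eq:mask} is an equality. This case includes two segments with the same bounded shift that differ in only one position. To first order in the exponent, the rarer one can be found exactly when its number of carriers exceeds the square root of the number for the commoner one.

\subsection{Very small shifts}

The power $a_I^4$ in Theorem \ref{thm:main} cannot be lowered. Compare a model with nested segments $I=(s,t]$ and $(s-1,t+1]$ to one with staggered segments $(s-1,t]$ and $(s,t+1]$. Give every segment rate $1/6$ and shift $a$.

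Given the total count $N$, the models differ only in the law of $(Y_s,Y_{t+1})$. In both, this is a Gaussian mixture whose mixing vector is $(aN/2,aN/2)+U$, with $\E U=0$ and $|U|\le aN$. If $aN\le1$, its chi-squared divergence from the Gaussian with $U=0$ is $\E e^{\langle U,U'\rangle}-1\le(aN)^4$, where $U'$ is an independent copy of $U$. If $aN>1$ we use the fact that Hellinger distance is bounded. The squared Hellinger distance between the two models for one series is therefore at most $Ca^4\E N^4$. So they cannot be told apart if $da^4\to0$, although $d/50\le V_I\le d$ in the first and $I$ is absent from the second.

\section{Discussion}\label{sec:disc}

We have shown that whether an abnormal segment can be found is governed by its visibility, however the segments overlap. Not knowing the other segments, the baseline or the noise distribution costs only the factor $H^C/a_I^4$. The test does not need to decide which of the other segments are present.

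There are several limitations. The bounds match to first order only when $L$, $b$, $1/a_I$ and $\log n$ are sub-polynomial in $d$, although the control of false reports holds in general. Outside the two settings of Theorem \ref{thm:poly} we do not know whether the oracle can be matched in polynomial time. For single-copy segments we leave open the case of a rare segment that shares an end with a common one. Lastly, our thresholds were chosen to keep the proofs short. They would need to be calibrated before use on data, and we have not studied the procedure numerically.

\appendix

\section{Lemmas for Proof of Theorem \ref{thm:dict}}\label{app:A}

In this appendix the constants $C$ do not depend on $C_0$. Write $v(g)=\E g^2+\Lambda/d$, and let $x^\circ$ be the rounded version of a jump $x$. Rounding moves at most $L$ coordinates, each by at most $\gamma\le1/(d\kappa L)$. So any $\kappa$-regular $g$ satisfies
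\begin{equation}\label{eq:round}
e^{-1/2}g_x\le g_{x^\circ}\le e^{1/2}g_x .
\end{equation}

\begin{lemma}[Moment bounds]\label{lem:mom}
For each $u$ we have $\E\exp(|D_uY|/b)\le C$. If $\rho$ are the weights of $\theta_u$ and $g$ is $\kappa$-regular, then
\[
\sum_x\rho(x)\E g_x^2\le3\Lambda v(g).
\]
\end{lemma}
\begin{proof}
Let $N$ count the jumps with an end at $u$. It is Poisson with mean less than 3. The first claim holds because $|D_uY|/b\le2+|\varepsilon_u|+|\varepsilon_{u+1}|+N$. By \eqref{eq:round} and the Mecke equation, the sum is at most
\[
e\,\E[Ng^2]\le e\big(\Lambda\E g^2+\E[N\one\{N>\Lambda\}]\big).
\]
The last expectation is at most $Ce^{-\Lambda}\le1/d$.
\end{proof}

\begin{lemma}[Concentration of the true operator]\label{lem:conc}
Fix $I=(s,t]$ and $u\in\{s,t\}$, and put $R(y)=M+|D_sy|+|D_ty|$. Let $h$ be continuously differentiable. Suppose that $|h|\le R\bar h$ and $|\partial_vh|\le\kappa R\bar h$ for all $v$, where $\bar h$ is $\kappa$-regular. Then with probability at least $1-Cde^{-\Lambda}$,
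\[
\big|\Eh[S_u^{\theta_u}h]\big|\le CM^2\Lambda\sqrt{v(\bar h)/d}.
\]
\end{lemma}
\begin{proof}
Write $S=S_u^{\theta_u}$. For every jump $x$ we have $R(y+x)\le2R(y)$. Since $b^2\kappa\le R$, it follows that
\begin{equation}\label{eq:env}
|Sh|\le CR^2\Big(\bar h+\sum_x\rho(x)\bar h_x\Big)\le CR^2 .
\end{equation}
Rounding $x$ changes $(D_ux)h(y+x)$ by at most $2\gamma R(y)+2bL\gamma\kappa R(y)\le4bR(y)/d$. So \eqref{eq:stein} gives $|\E Sh|\le CM^2/d$.

Let $F$ be the event that $|D_sY|$ and $|D_tY|$ are at most $b\Lambda$, and put $Z=Sh(Y)\one_F$. By Lemma \ref{lem:mom}, $\Pr(F^c)\le Ce^{-\Lambda}$ and $\E R^4\le CM^4$. The Cauchy--Schwarz inequality then gives
\[
|\E Z|\le CM^2(1/d+e^{-\Lambda/2})\le CM^2/d .
\]
On $F$ we have $R\le3M$. So by \eqref{eq:env} and Lemma \ref{lem:mom}, $|Z|\le CM^2$ and
\[
\E Z^2\le CM^4\Big(\E\bar h^2+\sum_x\rho(x)\E\bar h_x^2\Big)\le CM^4\Lambda v(\bar h).
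\]
Bernstein's inequality shows that $|\Eh Z|\le CM^2\Lambda\{\sqrt{v(\bar h)/d}+1/d\}$ with probability at least $1-2e^{-\Lambda}$. The term $1/d$ can be dropped as $v(\bar h)\ge1/d$. Finally, $F$ occurs for all $d$ series with probability at least $1-Cde^{-\Lambda}$.
\end{proof}

\begin{lemma}[Uniformity over candidates]\label{lem:good}
With probability at least $1-\alpha$ the following hold for all $I=(s,t]$, all $g\in\mathcal G_I$, and both orderings $(u,u')$ of $s$ and $t$.
\begin{itemize}
\item[(a)] $|\Eh f-\E f|\le\frac12\E f+2\Lambda/d$ when $f$ is $g^2$, or $g_x^2$ for $x\in\mathcal X_s\cup\mathcal X_t$, or the function $\phi$ in the proof of Theorem \ref{thm:dict}. Hence $v/5\le\hat v\le3v$ at $g$ and at each $g_x$.
\item[(b)] $\theta_u\in\Theta_u(g)$.
\item[(c)] $|\Eh[S_u^{\theta_u}S_{u'}^\theta g]|\le\tau(g)$ for every $\theta\in\Theta_{u'}(g)$.
\end{itemize}
\end{lemma}
\begin{proof}
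The functions in (a) take values in $[0,1]$, so by Bernstein's inequality each bound fails with probability at most $2e^{-\Lambda}$. We also apply Lemma \ref{lem:conc} to
\begin{equation}\label{eq:list}
D_{u'}g,\qquad Mg,\qquad b^2\partial_{u'}g,\qquad b^2\partial_{u'+1}g,
\end{equation}
each with $\bar h=g$, and to $bg_x$ for $x\in\mathcal X_{u'}$, with $\bar h=g_x$. Regularity of $g$ gives its hypotheses. As $|\mathcal X_u|\le4L\lceil d\kappa Lb\rceil$ and $L\le n$, there are at most $(ndb\kappa G)^C$ events in all. For large $C_0$ they hold together with probability at least $1-\alpha$.

For (b), let $\rho$ be the weights of $\theta_u$. Part (a) and Lemma \ref{lem:mom} give
\[
\sum_x\rho(x)\hat v(g_x)\le3\{3\Lambda v(g)+3\Lambda/d\}\le90\Lambda\hat v(g)\le\Lambda^2\hat v(g).
\]

For (c), let $\rho$ be the weights of $\theta$. The function $S_{u'}^\theta g$ is a linear combination of the functions \eqref{eq:list}, with coefficients at most 1 in absolute value, and of the $bg_x$, with coefficients at most $\rho(x)$ in absolute value. Thus
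\[
|\Eh[S_u^{\theta_u}S_{u'}^\theta g]|\le\frac{CM^2\Lambda}{\sqrt d}\Big\{\sqrt{\hat v(g)}+\sum_x\rho(x)\sqrt{\hat v(g_x)}\Big\}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq:adm}, the sum is at most $\Lambda\sqrt{3\hat v(g)}$. So the right-hand side is at most $C\tau(g)/\Lambda\le\tau(g)$.
\end{proof}

\section{Lemmas for Proof of Theorem \ref{thm:main}}\label{app:B}

In this appendix any of the abnormal segments may be single-copy. Fix $I=(s,t]$ and write $B=B_I$. Let $k=\lceil18\log(4d)\rceil$ and $w=(2k+1)L$. Define the window
\[
W=(s-kL,t+kL]\cap\{1,\dots,n\},
\]
which has at most $w$ positions. We first show that the oracle gains little by looking outside $W$. The proof adapts the exchange argument of \citet{vdB}.

\begin{lemma}[Locality]\label{lem:loc}
If $\pi_W=\Pr(B=1\mid Y_W)$, then $d\,\E\pi_W^2\ge V_I-1$.
\end{lemma}
\begin{proof}
Given $Y_W$, draw $\omega'$ from the conditional law of $\omega$, independently of $(\omega,Y)$. Let $B'$ be its carrier indicator, and put $F=\E[\pi_I(Y)\mid Y_W,\omega]\in[0,1]$. Then $\E\pi_I^2=\E[BF]$ and $\E\pi_W^2=\E[B'F]$, so we must show that $\E[(B-B')F]\le1/d$. Note that $F$ is a function of $Y_W$ and of those jumps of $\omega$ that are not contained in $W$.

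Say that a hidden state crosses the integer $c$ if it has a jump on some $(s',t']$ with $s'<c<t'$. By \eqref{eq:A} this has probability at most $1/3$. No segment can cross two of the points $s-L,\dots,s-kL$, so these points are crossed independently. By Hoeffding's inequality, the probability that $\omega$ crosses at least half of them is at most $e^{-k/18}\le1/(4d)$. The same is true of $t+L,\dots,t+kL$, and of $\omega'$, which has the same marginal law as $\omega$. So there is an event $E$, of probability at least $1-1/d$, defined by each list containing a point that neither state crosses. Let $c^-$ and $c^+$ be the nearest such points to $I$.

On $E$, exchange between $\omega$ and $\omega'$ all jumps contained in $(c^-,c^+]$. This preserves the union of the two states, and hence $E$, $c^-$ and $c^+$. It preserves the product of the two prior laws, since jumps on different segments are independent. At each position it either exchanges the two hidden signals or leaves both alone. So it also preserves $p(y_W\mid\omega)p(y_W\mid\omega')/p(y_W)$, which is the joint density of $(Y_W,\omega,\omega')$ with respect to Lebesgue measure and that product.

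The exchange swaps $B$ with $B'$ and leaves $F$ unchanged. Hence $\E[(B-B')F\one_E]=0$, and $E^c$ contributes at most $1/d$.
\end{proof}

At most $w^2$ segments meet $W$, and their total rate is at most $4w/3$. If $N_W$ counts the jumps on them, then Poisson and Gaussian tail bounds give
\begin{equation}\label{eq:tails}
\Pr(N_W>5w)\le e^{-w}\le\frac1d,\qquad \Pr\Big(\max_{u\in W}|\varepsilon_u|>w\Big)\le\frac1d .
\end{equation}
If neither event occurs then $Y_W$ lies in the cube $[-7wb,7wb]^W$.

\begin{lemma}[A universal dictionary]\label{lem:univ}
There is a set $\mathcal G_I$ of $18wb$-regular functions, with $\log|\mathcal G_I|\le(wb)^C$, that has the following property. For every model with $V_I\ge C$, some $g\in\mathcal G_I$ has $\psi_I(g)\ge V_I/C$.
\end{lemma}
\begin{proof}
Let $\delta=1/(w^3b^2)$, and divide $[-b,b]$ into $\lceil2b/\delta\rceil$ equal intervals. A \emph{cell} is the set of jumps on one segment that meets $W$, with shift in one of these intervals. The number $K$ of cells is at most $(wb)^C$. Call a cell light if its mass is less than $1/(dK)$.

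Let $P_1$ be the model conditioned on having $N_W\le5w$ and no jump in a light cell. It is within $2/d$ of the true model in total variation. Under $P_1$, the probability that $B=1$ given $Y_W=y$ is $g_1=F_1/(F_0+F_1)$, where
\begin{equation}\label{eq:F}
F_i(y)=\sum_{j=0}^{5w}\frac1{j!}\int\chi_i\exp\Big\{-\frac12\sum_{u\in W}\sigma_u^{-2}(y_u-m_u-X_u)^2\Big\}\nu_1(\mathrm dx_1)\cdots\nu_1(\mathrm dx_j).
\end{equation}
Here $X=x_1+\dots+x_j$, and $\nu_1$ is $\nu$ restricted to the cells that are not light. The factor $\chi_i$ indicates that $B=i$ and that no single-copy segment is repeated.

Our dictionary consists of the functions $F_1/(F_0+F_1)$ that arise from \eqref{eq:F} with rounded parameters. We allow any choice of single-copy segments, any $m_u\in\delta\mathbb Z\cap[-b,b]$ and any $\sigma_u^{-2}\in\delta\mathbb Z\cap[0,1]$. In each cell we allow one atom at a fixed jump, with mass either zero or $e^{-l/w}$ for an integer $0\le l\le w\log(dK)$. The logarithm of the number of choices is at most $(wb)^C$.

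After cancelling a common factor, such a function $g$ is a ratio of two mixtures of exponentials $e^{\langle y,z\rangle}$ with $|z_u|\le6wb$. Unless $g\equiv0$, the first and second derivatives of $\log g$ are differences of means and of covariances of $z$. Therefore
\begin{equation}\label{eq:lip}
|\partial_u\log g|\le12wb,\qquad|\partial_u\partial_v\log g|\le72w^2b^2,
\end{equation}
and $g$ is $18wb$-regular.

Now round the parameters of $g_1$ to obtain $g\in\mathcal G_I$. The weight of each configuration of cells changes by a factor of at most $e^5$. On the cube, $|y_u-m_u-X_u|\le13wb$, while $m_u+X_u$ changes by at most $6w\delta$ and $\sigma_u^{-2}$ by at most $\delta$. So the exponent in \eqref{eq:F} changes by at most $Cw^3b^2\delta=C$. Hence $g_1/C\le g\le Cg_1$ on the cube, which has probability at least $1-1/d$ under $P_1$.

Put $V_1=d\,\E_1g_1^2=d\,\E_1[Bg_1]$. By Lemma \ref{lem:loc}, and \eqref{eq:var} applied to $Y_W$, we have $V_1\ge V_I-5$. Returning to the true model,
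\[
d\,\E[Bg]\ge(V_1-1)/C-2,\qquad d\,\E g^2\le C^2V_1+3 .
\]
The result follows, as $\psi_I(g)=(d\,\E[Bg])^2/(d\,\E g^2+1)$.
\end{proof}

\section{Lemmas for Proof of Theorem \ref{thm:poly}}

We keep the notation of Appendix \ref{app:B}, and let $I$ be abnormal. The small dictionaries count the series that lie close to a template. Let $\ell_1,\dots,\ell_q$ be linear functions of $y_W$ with coefficients in $[-1,1]$, and put $\|y\|=\max_i|\ell_i(y)|$. For $K\ge1$ and a template $c\in\mathbb R^W$, define
\[
g^c(y)=\Big\{\sum_{i=1}^q\cosh\big(K\ell_i(y-c)\big)\Big\}^{-1}.
\]
Differentiating shows that $g^c$ is $2K$-regular. Also
\begin{equation}\label{eq:bump}
q^{-1}e^{-K\|y-c\|}\le g^c(y)\le2e^{-K\|y-c\|}.
\end{equation}

\begin{lemma}[Templates]\label{lem:temp}
Let $P_1$ be a law for $(B,Y_W)$ within $1/d$ of the truth in total variation, and let $g_1=P_1(B=1\mid Y_W)$. Suppose $\log g_1$ is $K$-Lipschitz for $\|\cdot\|$. Let $\mathcal C$ be a finite set of templates such that $\min_{c\in\mathcal C}\|Y_W-c\|\le\Delta$ with probability at least $1-1/d$ under $P_1$. Put
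\[
U=\frac{V_I-4}{2q\,e^{2K\Delta}|\mathcal C|}.
\]
If $U\ge2$ then $\psi_I(g^c)\ge U/8$ for some $c\in\mathcal C$.
\end{lemma}
\begin{proof}
Let $f^c=g_1(c)g^c/2$. By \eqref{eq:bump} and the Lipschitz property, $f^c\le g_1$ everywhere, and $f^c\ge g_1e^{-2K\Delta}/(2q)$ within distance $\Delta$ of $c$. Lemma \ref{lem:loc} and \eqref{eq:var} give $d\,\E_1[Bg_1]\ge V_I-3$. Summing over templates, some $c$ has $U'=d\,\E_1[Bf^c]\ge U$. For this $c$,
\[
d\,\E_1[(f^c)^2]\le d\,\E_1[g_1f^c]=U'.
\]
Under the true model we therefore have $\psi_I(f^c)\ge(U'-1)^2/(U'+2)\ge U'/8$. Multiplying a function by a constant greater than one cannot decrease $\psi_I$, so the same bound holds for $g^c$.
\end{proof}

\begin{lemma}[Few templates suffice]\label{lem:cover}
In each case of Theorem \ref{thm:poly}, the hypotheses of Lemma \ref{lem:temp} on $P_1$ and $\mathcal C$ hold for large $d$ with $q$, $K$, $e^{K\Delta}$ and $|\mathcal C|$ all equal to $d^{o(1)}$. The functions $g^c$ depend only on $I$, $n$, $d$, $L$ and $b$.
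\end{lemma}
\begin{proof}
Note that $wb=d^{o(1)}$. In case (i), let the $\ell_i$ be the coordinates and let $P_1$ be the model conditioned on $N_W\le5w$. Then $g_1$ is built from functions of the form \eqref{eq:F}, so by \eqref{eq:lip} we can take $K=12nwb$. Let $\Delta=1/K$, and let $\mathcal C$ be the grid of spacing $\Delta$ in the cube $[-7wb,7wb]^W$. The claim follows from \eqref{eq:tails}, since $n$ is fixed.

In case (ii), take the linear functions $\langle y,e_J\rangle$, where $e_J=\one_J/\sqrt{|J|}$ and $J$ runs over all intervals in $W$. Thus $q\le w^2$. Put
\[
j=\big\lfloor\{\log d/\log(wb)\}^{1/2}\big\rfloor,\qquad K=j^{1/4}\sqrt{\log d},\qquad\Delta=1+\sqrt{5\log d/j}.
\]
Then $j\to\infty$, $w^j=d^{o(1)}$ and $K\Delta=o(\log d)$.

Let $P_1$ be the model conditioned on $N_W\le N_0=\lceil2/\beta_0\rceil$. The excluded event has probability at most $(w^2d^{-\beta_0})^{N_0}\le1/d$ for large $d$. Under $P_1$ we have $Y_W=X+\varepsilon_W$, where $X$ is a sum of at most $N_0$ vectors $e_J$, with coefficients at most $\sqrt{r_0\log d}$ in absolute value. So $|\langle z,X\rangle|\le N_0\sqrt{r_0\log d}\,\|z\|$ for every $z$. As $g_1$ is a ratio of mixtures of $e^{\langle y,X\rangle}$, its logarithm is Lipschitz with constant $2N_0\sqrt{r_0\log d}$. This is at most $K$ for large $d$.

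To cover the noise we use an energy increment argument, as in \citet{FK}. Consider the event that the projection of $\varepsilon_W$ onto every span of at most $j$ of the $e_J$ has squared Euclidean norm at most $5\log d$. By a chi-squared bound it fails with probability at most $w^{2j}2^{j/2}d^{-5/4}\le1/d$ for large $d$.

On this event, start from the zero subspace. While the residual of $\varepsilon_W$ from the current subspace has $\|\cdot\|>\Delta-1$, add to the subspace an $e_J$ that attains this norm. Each step increases the squared norm of the projection by more than $5\log d/j$, so there are fewer than $j$ steps.

Hence $Y_W$ is within $\Delta-1$, for $\|\cdot\|$, of a step function with at most $2(j+N_0)+1\le3j$ pieces. Its values are $O(\sqrt{\log d})$, so for large $d$ they lie in $[-w,w]$. Rounding them to multiples of $1/w$ moves the function by at most 1. We take $\mathcal C$ to be all step functions on $W$ with at most $3j$ pieces and values in $w^{-1}\mathbb Z\cap[-w,w]$. Then $|\mathcal C|\le w^{Cj}=d^{o(1)}$.
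\end{proof}

\end{document}
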